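# Learning Predictive Structures from Multiple Tasks without a Model of the Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of multi-task learning usually start from a parameterized family of hypothesis spaces, one of which suits all the tasks. This paper studies what can be learned when we know only that some hypothesis space of small complexity suits them all. We consider $m$ tasks with $n$ examples each, on an input space of $N$ points, under the absolute loss.

For unknown convex spaces with uniform entropy at most of order $\epsilon^{-p}$, $0<p<2$, we determine the minimax excess risk up to a factor $\ln^{3/2}(3mN)$. It is attained by linear predictors over a learned feature map, computed by a convex program. If $p<1$, then $N$ tasks are as good as knowing the space. If $p>1$, a polynomial gap remains, and tasks beyond the first $N$ reduce it by at most the logarithmic factor.

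Unknown spaces of binary classifiers with $O(k^d)$ patterns on $k$ points, $d>1$, behave differently. Their rate is $\min\{1,\sqrt{(1+Nm^{-1/d})/n}\}$, up to a factor $\sqrt{\ln 3N}$, so it improves until $m$ is about $N^d$. The lower bound here assumes that $N$ is at most polynomial in $m$ and that the constant in the growth bound is large enough.

## 1. Introduction

A learner who sees many related problems can hope to find out what kind of predictor works well on them. Ando and Zhang (2005) call this structural learning. They fix a family of hypothesis spaces, and select a space together with one predictor per problem by joint empirical risk minimization (ERM). Their Theorem 4 charges for the complexity of a single space and for the complexity of the family. The second charge is divided by the number of problems.

The family has to be supplied by the user, and they choose linear predictors over a shared feature map for computational convenience. Their motivation is broader. In their Section 2.3 they argue that good predictors can be characterized from multiple problems even on a set of discrete points, such as words, about which nothing is known in advance. This suggests two questions. What happens if the family consists of *all* hypothesis spaces of a given complexity? And is anything lost by searching only for linear structure?

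We answer both in the minimax sense. If the unknown space is convex, then linear structure is optimal up to a logarithmic factor, although the space need not have any linear description of small dimension. The cost of not knowing the space changes character at entropy exponent one. This threshold is invisible when the space is known, because every exponent below two then gives the rate $n^{-1/2}$. If the unknown space consists of binary classifiers, a different procedure continues to profit from new problems long after the convex rate has stopped improving.

Earlier analyses take the family as given (Baxter, 2000; Maurer et al., 2016). Aliakbarpour et al. (2024) characterize multi-task classification for a given family by the VC dimension of a composite class, and evaluate it for linear representations. Yang et al. (2013) learn an unknown prior over a known class. In matrix estimation, smooth latent variable models are known to be nearly of low rank (Chatterjee, 2015; Udell and Townsend, 2019). We assume no latent variables, allow each problem its own input distribution, and prove lower bounds against all learners. To our knowledge, the minimax rates for the families considered here were not known.

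Several ingredients are borrowed. The estimator for convex spaces and its Rademacher bound are due to Srebro et al. (2005) and Srebro and Shraibman (2005). Bounding widths by volumes is classical, and Matoušek et al. (2020) bound the factorization norm by determinants in a related way. Averaging two sets of weights, as we do in Lemma 6, follows Foygel et al. (2011). Short paths through a set system go back to Chazelle and Welzl (1989). Alon et al. (2016) use such paths, and subsets of incidence structures, to compare sign rank with VC dimension. Our binary constructions are close to theirs.

Section 2 formulates the problem, and Section 3 describes the algorithms. Section 4 states the rates and their implications, and Section 5 summarizes them. The proofs are in Appendix A.

## 2. The Structure-Free Learning Problem

### 2.1 Multiple problems on a discrete input space

Let $\mathcal X=\{1,\dots,N\}$. Problem $\ell\in\{1,\dots,m\}$ is a distribution $D_\ell$ on $\mathcal X\times[-1,1]$, with input marginal $Q_\ell$. We observe $n$ examples $(X_i^\ell,Y_i^\ell)$ from each problem, all independent.

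We arrange $m$ predictors $f_\ell:\mathcal X\to\mathbb R$ as the rows of an $m\times N$ matrix $F$, and write $F\in\mathcal H^m$ if all rows belong to $\mathcal H$. The true and empirical risks are
$$R(F)=\frac1m\sum_\ell \mathbf E_{D_\ell}|f_\ell(X)-Y|,\qquad \hat R(F)=\frac1{mn}\sum_{\ell,i}|f_\ell(X_i^\ell)-Y_i^\ell| .$$
For predictions and labels in $\{\pm1\}$, the risk is twice the classification error.

**Definition 1** *For a family $\Gamma$ of nonempty hypothesis spaces $\mathcal H\subset[-1,1]^{\mathcal X}$, the minimax excess risk is*
$$\mathcal E(\Gamma)=\inf_{\hat F}\ \sup_{\mathcal H\in\Gamma}\ \sup_{D_1,\dots,D_m}\Big[\mathbf E R(\hat F)-\inf_{F\in\mathcal H^m}R(F)\Big],$$
*where the infimum is over all estimators. For $\kappa\ge1$, we write $\mathcal E_\kappa(\Gamma)$ when the problems are required to satisfy $Q_\ell\le\kappa Q_0$ for all $\ell$ and some distribution $Q_0$.*

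The case $\kappa=1$ describes problems with a common input distribution, such as auxiliary problems built on one source of unlabeled data. If $\kappa\ge\min(m,N)$ there is no restriction, since $Q_0$ can be uniform or the average of the $Q_\ell$.

### 2.2 Families specified only by complexity

Let $\mathcal N(\epsilon,\mathcal H,Q)$ be the least number of closed $L_2(Q)$ balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal H$.

**Definition 2** *The family $\Gamma_{\rm conv}(p,A)$ consists of all convex $\mathcal H\subset[-1,1]^{\mathcal X}$ with*
$$\ln\mathcal N(\epsilon,\mathcal H,Q)\le(A/\epsilon)^p\quad\text{for all }\epsilon>0\text{ and all }Q .$$
*The family $\Gamma_{\rm bin}(d,A)$ consists of all $\mathcal H\subset\{\pm1\}^{\mathcal X}$ that have at most $Ak^d$ distinct restrictions to any $k\ge1$ points.*

Throughout, $0<p<2$, $d>1$ and $A\ge1$. The letters $c,C$ denote positive constants that depend only on these parameters. By Sauer's lemma, every class of VC dimension at most $d$ belongs to $\Gamma_{\rm bin}(d,2^d)$.

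In both families, a learner who is told $\mathcal H$ has excess risk at most $C/\sqrt n$. ERM over all functions on $\mathcal X$, run separately for each problem, gives $C\sqrt{N/n}$. We want to locate $\mathcal E(\Gamma)$ between these two values.

## 3. Algorithms

### 3.1 Joint ERM with a learned feature map

Consider predictors $f_\ell(x)=\mathbf v_\ell^T\Psi(x)$, where the feature map $\Psi$ is shared and is learned freely at each point. We solve
$$\min_{\Psi,\{\mathbf v_\ell\}}\ \frac1{mn}\sum_{\ell,i}\big|\mathbf v_\ell^T\Psi(X_i^\ell)-Y_i^\ell\big|\qquad\text{s.t. }\ \|\Psi(x)\|_2\le1,\ \ \|\mathbf v_\ell\|_2\le B. \tag{1}$$
This is the shared component of the model of Ando and Zhang, with norm constraints in place of their constraints on dimension and orthonormality.

Let $\gamma(F)$ be the least $B$ for which $F$ has such a representation. It is a norm, known as the max-norm or the $\gamma_2$ norm. Problem (1) minimizes $\hat R$ over $\{\gamma\le B\}$, and is a semidefinite program of polynomial size (Srebro et al., 2005).

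### 3.2 Joint ERM along a short path

For a sign matrix $F$, start at the constant function $-1$ and visit all rows of $F$, changing one value at each step. Let $\operatorname{len}(F)$ be the least number of steps needed. Our second estimator is
$$\hat F=\arg\min\{\hat R(F):\ F\in\{\pm1\}^{m\times N},\ \operatorname{len}(F)\le B\}. \tag{2}$$
It fits a path through the predictors instead of a subspace. We make no claim that it can be computed efficiently.

## 4. Minimax Rates

### 4.1 Convex hypothesis spaces

**Theorem 3** *Assume $mn\ge N$, and let*
$$\tau=\sqrt{\frac{\max(m,N)}{mn}},\qquad K=\min\Big(m,\,N,\,\big\lfloor\kappa/\tau^2\big\rfloor\Big),\qquad G=\sum_{k=1}^K k^{-1/p}.$$
*Then*
$$\frac{c\,\min(1,\tau G)}{\ln^{3/2}(3mN)}\ \le\ \mathcal E_\kappa\big(\Gamma_{\rm conv}(p,A)\big)\ \le\ C\min(1,\tau G).$$
*If $p<1$, the lower bound holds without the logarithm. Estimator (1) with $B=84AG$ has excess risk at most $C\tau G$.*

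The assumption $mn\ge N$ excludes only a trivial case. The minimax risk does not increase with $n$, so the theorem at $n=\lceil N/m\rceil$ shows that it is of order one for smaller $n$, up to the same logarithm. We postpone the proof and first describe three consequences.

If $p<1$, then $G$ is bounded, and the rate is $\sqrt{(1+N/m)/n}$ for every $\kappa$. With $N$ problems, the learner does as well as if it had been told $\mathcal H$, up to a constant.

If $1<p<2$, put $d=p/(2-p)$, so that $G^2$ is of order $K^{1-1/d}$. For unrestricted marginals the rate is
$$\min\Bigg(1,\ \sqrt{\frac{N}{n\,\min(m,N)^{1/d}}}\Bigg). \tag{3}$$
It stops improving at $m=N$. For a common marginal and $n\le N$, the rate is $\tau^{1/d}$. When $m\ge N$ this equals $n^{-1/(2d)}$, which is free of $N$ but slower than $n^{-1/2}$.

Finally, the plateau after $m=N$ is very long. Take $1<p<2$, $\kappa=1$ and $n=N\le m$. The lower bound is $cN^{1/2-1/p}/\ln^{3/2}(3mN)$. To reach the rate for a known space, any learner therefore needs
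$$\ln(3mN)\ge cN^{\frac23(1-1/p)} .$$

### 4.2 Binary hypothesis spaces

**Theorem 4** *For all $m,n,N$,*
$$\mathcal E\big(\Gamma_{\rm bin}(d,A)\big)\le \frac{C}{\sqrt n}\Big[1+\min\Big(Nm^{-1/d}+\ln m,\ \frac{N^d\ln 3N}{m}\Big)\Big]^{1/2}.$$
*Conversely,*
$$\mathcal E(\Gamma)\ge c\min\Big(1,\sqrt{(1+Nm^{-1/d})/n}\Big)$$
*in each of the following cases:*

*(a) $\Gamma=\Gamma_{\rm bin}(d,A)$, where $N\le m^u$ and $A$ is at least a constant $A_0(d,u)$;*

*(b) $d\ge2$ is an integer, $\Gamma$ consists of all classes of VC dimension at most $d$, and $m\ge N^{d/2}$.*

We always have $\mathcal E\le1$, by predicting zero. In cases (a) and (b), the bounds therefore agree up to constants when $m\le(N/\ln3N)^d$ or $m\ge N^d\ln 3N$. In the remaining window they differ by at most a factor $C\sqrt{\ln3N}$. In particular, to learn an unknown class of VC dimension $d\ge2$ at the rate for a known class, order $N^d$ problems are necessary and order $N^d\ln 3N$ are sufficient.

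By facts (F4) and (F5) in Appendix A, the convex hull of a member of $\Gamma_{\rm bin}(d,A)$ belongs to $\Gamma_{\rm conv}(2d/(d+1),C)$. The convex program (1) thus achieves (3) on binary spaces, with the same $d$. For $m\le N$ this matches Theorem 4. For $m>N$ the binary rate continues to improve, while (3) does not.

## 5. Discussions

The table gives the number of examples per problem needed for a small excess risk $\epsilon$, in units of $\epsilon^{-2}$. Marginals are unrestricted and logarithmic factors are omitted. The last row is subject to the conditions of Theorem 4.

| What the learner knows | $m\le N$ | $m\ge N$ |
|---|---|---|
| the space itself | $1$ | $1$ |
| convex, $p<1$ | $N/m$ | $1$ |
| convex, $1<p<2$, $d=p/(2-p)$ | $N/m^{1/d}$ | $N^{1-1/d}$ |
| binary, growth $k^d$ | $N/m^{1/d}$ | $1+N/m^{1/d}$ |

Structure can thus be learned without a model of it. For convex spaces described only by their entropy, the linear form loses at most a logarithmic factor. This is a worst-case statement about estimator (1). It does not cover the alternating SVD procedure of Ando and Zhang, and more specific prior knowledge can give better rates.

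Three points remain open. We have not determined the logarithmic factor in Theorem 3, which matters when $m$ is exponentially large. We do not know whether the binary rate can be attained in polynomial time for $m\gg N$. For VC dimension $d$, as opposed to growth exponent $d$, we have no matching lower bound when $m<N^{d/2}$.

## Appendix A. Analysis of Structure-Free Learning

We use the following known facts.

**(F1)** For ERM over a fixed class of matrices, the expected excess risk relative to that class is at most $2\mathbf E\sup_F\frac1{mn}\sum_{\ell,i}\sigma_i^\ell f_\ell(X^\ell_i)$, where the $\sigma_i^\ell$ are independent random signs. This follows from symmetrization and contraction. For a class of sign matrices, viewed as functions of $(\ell,x)$, the expectation is at most $\sqrt{2\ln J/(mn)}$ if the class has $J$ members. It is at most $C\sqrt{V/(mn)}$ if the class has VC dimension $V$. See Ledoux and Talagrand (1991) and van der Vaart and Wellner (1996).

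**(F2)** If $\gamma(F)\le B$, then $F/(2B)$ is in the convex hull of the sign matrices of rank one. This is Grothendieck's inequality (see Srebro and Shraibman, 2005).

**(F3)** Let $\gamma^*$ be the norm dual to $\gamma$. Every matrix $W$ can be written as $W_{\ell x}=\sqrt{P'(\ell)Q'(x)}\,M'_{\ell x}$, where $P',Q'$ are probability vectors and $\|M'\|_{\rm op}\le\gamma^*(W)$. This is semidefinite programming duality (see Lee et al., 2008).

**(F4)** Suppose a class of functions bounded by one has $L_2(Q)$ covering numbers at most $A'\epsilon^{-V}$ for $0<\epsilon<1$. Then its convex hull has log covering numbers at most $C(A',V)\,\epsilon^{-2V/(V+2)}$ (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9).

**(F5)** Let $\mathcal H\in\Gamma_{\rm bin}(d,A)$ and $0<\epsilon\le1$. For any $Q$, a subset of $\mathcal H$ whose members pairwise disagree with $Q$-probability at least $\epsilon$ has size at most $C\epsilon^{-d}$ (Haussler, 1995; Matoušek, 1999, Section 5.3).

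### A.1 The upper bound for convex spaces

We introduce two lemmas. The first converts entropy into decay of singular values, and is the only place in the upper bound where convexity is used.

**Lemma 5** *Let $\mathcal H\in\Gamma_{\rm conv}(p,A)$ and $F\in\mathcal H^m$. For probability vectors $P,Q$, let $s_1\ge s_2\ge\cdots$ be the singular values of $\tilde F_{\ell x}=\sqrt{P(\ell)Q(x)}F_{\ell x}$. Then*
$$\Big(\sum_{i>k}s_i^2\Big)^{1/2}\le12Ak^{1/2-1/p}\quad(k\ge1),\qquad\sum_{i\le K}s_i\le25AG .$$

**Proof** Work in $L_2(Q)$. Let $w$ be the infimum of $\max_\ell\operatorname{dist}(f_\ell,V)$ over linear subspaces $V$ of dimension at most $k$. Projecting the rows onto $V$ gives a matrix of rank at most $k$, so $\sum_{i>k}s_i^2\le w^2$.

Suppose $w>0$. We can choose $k+1$ rows in succession, each at distance at least $w$ from the span of the earlier ones. They span a simplex in $\mathcal H$ of $k$-dimensional volume at least $w^k/k!\ge(w/k)^k$.

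On the other hand, $\mathcal H$ is covered by at most $e^k$ balls of radius $\epsilon=Ak^{-1/p}$. Each ball meets the affine hull of the simplex in volume at most $(\epsilon\sqrt{2\pi e/k})^k$. Hence
$$w\le e\sqrt{2\pi ek}\,\epsilon\le12Ak^{1/2-1/p},$$
which proves the first inequality. It implies $s_{2k+1}\le s_{2k}\le12Ak^{-1/p}$. Together with $s_1\le1$, this proves the second. ∎

**Lemma 6** *Let $F$ be as in Lemma 5, and suppose $Q_\ell\le\kappa Q_0$ for all $\ell$. There is a matrix $F'$ with*
$$\tau\gamma(F')+\frac1m\sum_{\ell,x}Q_\ell(x)\,|F_{\ell x}-F'_{\ell x}|\le84A\tau G .$$

**Proof** The second term is the maximum of $\langle W,F-F'\rangle$ over the box $|W_{\ell x}|\le Q_\ell(x)/m$. By the minimax theorem, the minimum of the left side over $F'$ equals
$$\max\{\langle W,F\rangle:\ \gamma^*(W)\le\tau,\ \ |W_{\ell x}|\le Q_\ell(x)/m\}.$$

Fix a feasible $W$, and take $P',Q'$ from (F3). Set
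$$P(\ell)=\tfrac12\big(P'(\ell)+1/m\big),\qquad Q=\tfrac12(Q'+Q_0),\qquad M_{\ell x}=\frac{W_{\ell x}}{\sqrt{P(\ell)Q(x)}} .$$
Columns with $Q(x)=0$ vanish in $W$ and are omitted. Since $P'\le2P$ and $Q'\le2Q$, we have $\|M\|_{\rm op}\le2\tau$. The box constraint gives
$$\|M\|_{\rm Fro}^2\le\frac4m\sum_{\ell}\sum_{x:\,Q_0(x)>0}\frac{Q_\ell(x)^2}{Q_0(x)}\le4\kappa .$$
Split the singular value decomposition of $\tilde F$ after $K$ terms. Then
$$\langle W,F\rangle=\langle M,\tilde F\rangle\le2\tau\sum_{i\le K}s_i+2\sqrt\kappa\Big(\sum_{i>K}s_i^2\Big)^{1/2}.$$

By Lemma 5, the first term is at most $50A\tau G$. The second term is zero if $K=\min(m,N)$. Otherwise $K=\lfloor\kappa/\tau^2\rfloor\ge1$, so $\kappa\le2K\tau^2$. The second term is then at most $24\sqrt2A\tau K^{1-1/p}\le34A\tau G$. ∎

We can now prove the upper bound in Theorem 3. There are at most $2^{m+N}$ sign matrices of rank one. By (F1) and (F2), the solution of (1) satisfies
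$$\mathbf ER(\hat F)-\min_{\gamma(F')\le B}R(F')\le4B\sqrt{\frac{2(m+N)\ln2}{mn}}\le7B\tau .$$
Take $B=84AG$. For every $F\in\mathcal H^m$, Lemma 6 provides a feasible $F'$ with $R(F')\le R(F)+B\tau$. The excess risk is therefore at most $8B\tau$. The zero predictor supplies the bound $1$. ∎

### A.2 The lower bound for convex spaces

All our lower bounds use the following form of Assouad's argument.

**Lemma 7** *Let $m'\le m$ and $0<a\le1$, and let $S_1,\dots,S_{m'}\subset\mathcal X$ have $s$ points each. Suppose that for every choice of signs $\sigma_{gx}$, some $\mathcal H\in\Gamma$ contains functions $f_1,\dots,f_{m'}$ with $f_g(x)=a\sigma_{gx}$ for $x\in S_g$. Then*
$$\mathcal E(\Gamma)\ge\frac a8\min\Big(1,\sqrt{\frac{m's}{mn}}\Big).$$
*If the union of the sets has at most $\kappa s$ points, the same bound holds for $\mathcal E_\kappa(\Gamma)$.*

**Proof** Divide the problems into $m'$ groups of size at most $2m/m'$. Put $\beta=\frac14\min(1,\sqrt{m's/(mn)})$, and draw the signs independently and uniformly. In group $g$, let $X$ be uniform on $S_g$, and let $Y=\pm a$ with $\Pr(Y=a\mid X=x)=(1+\beta\sigma_{gx})/2$. For the claim about $\mathcal E_\kappa$, take $Q_0$ uniform on the union of the sets.

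Clipping a prediction to $[-a,a]$ does not increase its loss. A prediction $t\in[-a,a]$ at $x$ has expected loss $a-\beta\sigma_{gx}t$. This exceeds the expected loss of $f_g$ by $\beta(a-\sigma_{gx}t)$.

Fix all signs except $\sigma_{gx}$. The two possible laws of the data have Kullback–Leibler divergence at most
$$\frac{2mn}{m's}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{6mn\beta^2}{m's}\le\frac38 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Thus $\mathbf E\,\sigma_{gx}t\le a/2$ for any clipped prediction $t$ computed from the data. The average excess risk is at least $a\beta/2$. ∎

To apply Lemma 7, we need many large sets that can carry arbitrary signs, while the convex hull of the resulting functions has small entropy under *every* input distribution. The next lemma provides them. When $m'\ge N'$, the number of sets enters only through a logarithm, and this produces the plateau.

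**Lemma 8** *Let $1<p<2$, and let $m'$ and $s\le N'$ be positive integers. Put $\rho=s/N'$, $K'=\min(m',N')$, $\lambda=\ln(3m'N')$, and*
$$a=c_0\lambda^{-3/2}\min\big(1,\ K'^{\,1/2-1/p}\rho^{-1/2}\big),$$
*where $c_0\in(0,1]$ is a sufficiently small constant. There are sets $S_1,\dots,S_{m'}\subset\{1,\dots,N'\}$ of size $s$ with the following property. Whenever $|f_g|\le a\mathbf 1_{S_g}$ for each $g$, the convex hull of $f_1,\dots,f_{m'}$ belongs to $\Gamma_{\rm conv}(p,1)$.*

**Proof** Let $L$ be the least integer with $L!\ge3m'N'$, so that $3\le L\le C\lambda$. Choose the sets independently and uniformly. A fixed set $Z$ of $k\le1/\rho$ points meets $S_g$ in at least $L$ points with probability at most $\binom kL\rho^L\le1/L!$. The probability that this happens for some such $Z$ and $k$ different indices $g$ is at most $(N'm'/L!)^k\le3^{-k}$. These probabilities sum to less than one, so we can fix the sets so that
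$$\#\{g:|S_g\cap Z|\ge L\}\le|Z|\qquad\text{whenever }|Z|\le1/\rho. \tag{4}$$

Now fix a distribution $Q$. Obtain $T_g$ from $S_g$ by deleting its $4L$ points of largest $Q$-mass, or all its points if there are fewer. We claim that
$$\#\{g:Q(T_g)\ge t\}\le32L/t\qquad\text{for }t\ge16L\rho. \tag{5}$$

To see this, form $Z$ by including each $x\le N'$ independently with probability $\min(1,4LQ(x)/t)$. Suppose $Q(T_g)\ge t$. If some point of $T_g$ has inclusion probability one, so do the $4L$ deleted points. Otherwise $\mathbf E|Z\cap T_g|\ge4L$. In both cases $\mu=\mathbf E|Z\cap S_g|\ge4L\ge12$. The variance is at most $\mu$, and Chebyshev's inequality gives
$$\Pr(|Z\cap S_g|<L)\le\frac{16}{9\mu}<\frac14 .$$
Markov's inequality gives $\Pr(|Z|>16L/t)\le1/4$. So, for each such $g$, with probability at least $1/2$ we have both $|Z\cap S_g|\ge L$ and $|Z|\le16L/t\le1/\rho$. Summing over these $g$ and using (4) proves (5).

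The convex hull of the $f_g$ is contained in $U_1+U_2+U_3$, where the $U_j$ are the symmetric convex hulls of the following collections:

1. the functions $4La\mathbf 1_{\{x\}}$, which account for the deleted points;
2. the functions $f_g\mathbf 1_{T_g}$ with $Q(T_g)\ge16L\rho$;
3. the remaining functions $f_g\mathbf 1_{T_g}$.

An empty collection contributes $\{0\}$.

Put $b=4La$, and order each of the first two collections by decreasing $L_2(Q)$ norm. The $i$-th member has norm at most $b/\sqrt i$. For the first collection this holds because the $i$-th largest mass is at most $1/i$. For the second it follows from (5) and $32L\le16L^2$. After division by $b$, each collection together with its negatives has covering numbers at most $3\epsilon^{-2}$ for $\epsilon<1$. Fact (F4) gives $\ln\mathcal N(\epsilon,U_j,Q)\le Cb/\epsilon$ for $\epsilon<b$, and one ball suffices for $\epsilon\ge b$. Since $p>1$,
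$$\ln\mathcal N(\epsilon,U_j,Q)\le C(b/\epsilon)^p\le(Cc_0/\epsilon)^p\qquad(j=1,2).$$

The set $U_3$ has dimension at most $K'$ and at most $m'$ generators, each of norm at most $b'=4a\sqrt{L\rho}$. Let $y=b'/\epsilon$. We may assume $y>1$. We use Maurey's sampling argument: any point of $U_3$ is the mean of a random signed generator, so it is within $\epsilon$ of an average of $\lceil y^2\rceil$ signed generators. This and the volume bound give
$$\ln\mathcal N(\epsilon,U_3,Q)\le\min\big(2\lambda y^2,\ K'\ln3y\big)\le2\lambda K'^{\,1-p/2}y^p .$$
For the last inequality, use the first term when $y\le\sqrt{K'}$. When $y>\sqrt{K'}$, use $\ln3y\le\lambda+y/\sqrt{K'}$.

By the choice of $a$, we have $b'K'^{\,1/p-1/2}\le Cc_0/\lambda$. Hence $\ln\mathcal N(\epsilon,U_3,Q)\le(Cc_0/\epsilon)^p$ as well. Cover each $U_j$ at radius $\epsilon/3$. For small $c_0$, the three log covering numbers sum to at most $\epsilon^{-p}$. ∎

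We are now ready to prove the lower bound in Theorem 3. First let $1<p<2$. Take $(m',N')=(m,K)$ if $m\ge N$, and $(m',N')=(K,N)$ otherwise. In both cases
$$\min(m',N')=K,\qquad \frac{m'N'}{mn}=K\tau^2 .$$
Let $\rho_0=\min(1,1/(K\tau^2))$. Then $\rho_0\ge1/\kappa$, and $\rho_0N'=\min(N',mn/m')\ge1$. With $s=\lceil\rho_0N'\rceil$, we have $\rho_0\le\rho\le2\rho_0$ and $N'\le\kappa s$. Lemmas 7 and 8 give
$$\mathcal E_\kappa\ge c\lambda^{-3/2}\min\big(1,K^{1/2-1/p}\rho_0^{-1/2}\big)\sqrt{\rho_0K\tau^2}=c\lambda^{-3/2}\min\big(1,\ \tau\sqrt K,\ \tau K^{1-1/p}\big).$$
The result follows from $cG\le K^{1-1/p}\le\sqrt K$ and $\lambda\le\ln(3mN)$.

Next let $p\le1$. If $m\ge N$, take $m'=m$ copies of a single point. Otherwise take $m'=1$ and $S_1=\mathcal X$. The functions required by Lemma 7 lie on a segment $\{tf:|t|\le a\}$ with $|f|\le1$. This segment has covering number at most $\lceil a/\epsilon\rceil$, so it belongs to $\Gamma_{\rm conv}(p,1)$ when $(2a)^p\le p$. Lemma 7 gives $\mathcal E_\kappa\ge\mathcal E_1\ge c\tau$. This suffices, since $G\le C$ for $p<1$ and $G\le\ln(3mN)$ for $p=1$. ∎

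### A.3 Binary spaces

**Lemma 9** *If $\mathcal H\in\Gamma_{\rm bin}(d,A)$ and $F\in\mathcal H^J$, then $\operatorname{len}(F)\le CNJ^{1-1/d}$.*

**Proof** By (F5), any $k\ge2$ rows include two at Hamming distance at most $CNk^{-1/d}$. Join such a pair, discard one of its members, and repeat. This builds a spanning tree of length at most $CN\sum_{k\le J}k^{-1/d}\le CNJ^{1-1/d}$. We reach the tree in at most $N$ steps and then traverse each edge twice. ∎

**Proof of Theorem 4** For the upper bound, first use (2) with the integer $B=\lceil CNm^{1-1/d}\rceil$ from Lemma 9. The feasible class then contains $\mathcal H^m$.

We bound the VC dimension of this class. Select $t$ entries, and fix the order in which the rows are visited. In each column, list the selected entries in this order. Mark an entry if it differs from its predecessor in the list, or from $-1$ if it is first. At most $B$ entries are marked, and the marks determine all $t$ values. If $t\ge B$ and the entries are shattered, then
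$$2^t\le m!\,(et/B)^B,$$
so $t\le C(B+m\ln m)$. By (F1), the excess risk is at most $C\sqrt{(Nm^{-1/d}+\ln m)/n}$.

For the other term of the minimum, apply Lemma 9 to all of $\mathcal H$, which has at most $AN^d$ members. It shows that $\mathcal H$ is described by at most $CN^d$ instructions, each of which either changes one value or records the current function. Therefore $\ln|\Gamma_{\rm bin}(d,A)|\le CN^d\ln3N$.

Each $\mathcal H$ has VC dimension at most $C$. Hence $\sup_{F\in\mathcal H^m}(R-\hat R)(F)$ has mean at most $C/\sqrt n$. It changes by at most $2/(mn)$ when one example changes. McDiarmid's inequality and a union bound show that joint ERM over the whole family has excess risk at most
$$\frac C{\sqrt n}+C\sqrt{\frac{N^d\ln3N}{mn}} .$$
Using the better of the two estimators proves the upper bound.

For the lower bounds, we apply Lemma 7 with $m'=m$ and $a=1$. We set $f_g=-1$ outside $S_g$ and take $\mathcal H=\{f_1,\dots,f_m\}$. If $Nm^{-1/d}<4$, let all sets be the same single point. Then $|\mathcal H|\le2$, and we obtain $c/\sqrt n$. Otherwise it suffices to find sets of size $s\ge Nm^{-1/d}/4$ for which $\mathcal H\in\Gamma$ under every choice of signs.

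*Case (a).* Put $q=m^{-1/d}$, $s=\lfloor qN\rfloor$ and $j=\lfloor d\rfloor+1$, and choose the sets independently and uniformly. On $k\ge1/q$ points there are at most $m\le k^d$ patterns. Fix a set $Z$ of $k<1/q$ points. Each $S_g$ meets $Z$ in at least $j$ points with probability at most $(kq)^j$.

Let $b\ge e^2$ and $t=\lceil bk^d\rceil$. Since $m(kq)^d=k^d$, the probability that at least $t$ sets meet $Z$ in $j$ or more points is at most
$$\Big(\frac{em(kq)^j}{t}\Big)^t\le\exp\Big[-bk^d\Big(1+(j-d)\ln\frac1{kq}\Big)\Big]\le\exp\big[-cbk(1+\ln m)\big].$$
The last step uses $\frac1d\ln m=\ln k+\ln\frac1{kq}$ and $\ln k\le k^{d-1}/(d-1)$. Because $N\le m^u$, a large enough $b=b(d,u)$ makes this probability at most $(3N)^{-k}$.

A union bound over $Z$ and $k$ gives a system in which fewer than $bk^d$ sets meet any such $Z$ in $j$ or more points. Each of these sets contributes one pattern on $Z$. Every other pattern has at most $\lfloor d\rfloor$ positive values, and there are at most $(k+1)^d\le2^dk^d$ of those. We may therefore take $A_0=b+2^d$.

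*Case (b).* Choose a prime $r$ between $m^{1/d}$ and $2m^{1/d}$, and let $s=\lfloor N/r\rfloor$. Then $s\ge Nm^{-1/d}/4$. Also $s\le r$, because $r^2\ge N$. Fix $I\subset\mathbb F_r$ of size $s$, and identify $I\times\mathbb F_r$ with a subset of $\mathcal X$. Let the $S_g$ be the graphs over $I$ of $m$ distinct polynomials of degree less than $d$. Two of these sets share at most $d-1$ points.

If $\mathcal H$ shattered $d+1$ points, one function would be positive on all of them and another on exactly $d$ of them. The two corresponding sets would share $d$ points, which is impossible. Thus $\mathcal H$ has VC dimension at most $d$. ∎
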